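# What does smoothing before averaging do? The cost and the gain of aggregating group average treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average treatment effect can be estimated by smoothing doubly robust scores on a few covariates and averaging the fitted group effects. Zimmert and Lechner (2019) proposed this estimator in the hope that smoothing would dampen extreme propensity weights. We determine what the smoothing step does. Under overlap it never helps asymptotically. For every covariate law and every vanishing bandwidth, it adds a bias and independent Gaussian noise to the plain average of the scores. When local sample sizes diverge, the noise disappears for discrete, continuous and mixed covariates, but it persists for covariates of fractional dimension. For regular designs we find the exact set of efficient bandwidths. When overlap fails and the scores have infinite variance, smoothing can help. On regular designs it multiplies the error by $\log 2$ at best. This factor is attained when the extreme scores lie at the boundary of the support, and it depends on neither the kernel nor the dimension.

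**JEL classification:** C14, C21

**Keywords:** group average treatment effects, semiparametric efficiency, small bandwidth asymptotics, weak overlap

## 1 Introduction

Group average treatment effects (GATEs) describe how a causal effect varies with a low-dimensional covariate $Z\in\mathbb R^d$. A common estimator regresses augmented inverse probability weighted (AIPW) scores on $Z$, and its theory is well developed (Zimmert and Lechner 2019, Fan et al. 2022, Kennedy 2023). Following an aggregation idea of Lechner (2018), Zimmert and Lechner add a third step: they average the fitted Nadaraya–Watson curve to estimate the average treatment effect (ATE). They give conditions for efficiency that couple the bandwidth $h$ with the first-stage rates. They also suggest that the estimator may outperform the usual AIPW average, because extreme propensity weights are smoothed before they are averaged.

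This raises a quantitative question. How much can the smoothing step gain, and when does it cost something? An efficiency theorem cannot say, since it covers only cases in which the step has no first-order effect. We answer the question for nonnegative kernels, including the Gaussian kernel used in their application.

The closest general results concern small bandwidths. Cattaneo and Jansson (2018) relax the bandwidth conditions of Newey (1994) for nonlinear functionals of consistent kernel estimators. For debiased average density estimators, Cattaneo and Jansson (2022) obtain efficiency under the minimal condition $Nh^d\to\infty$ and a bias condition. Cattaneo, Crump and Jansson (2014) also allow $Nh^d$ to stay bounded, for a U-statistic without random denominators. Kankanala and Zinde-Walsh (2022) study kernel U-statistics under singular covariate laws. The estimator considered here has random denominators, and our limit theorem requires neither their concentration nor any condition on the law of $Z$.

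We analyse the estimator through the total weight given to each observation, as Abadie and Imbens (2006) and Lin and Han (2022) do for matching. Lin and Han give sufficient conditions for the efficiency of regression-adjusted kernel matching, assuming $Nh^d\to\infty$ and a density bounded above and below. Häggström and de Luna (2014) expand the mean squared error of averaged local linear fits. For the aggregated GATE we obtain necessary and sufficient conditions.

Without overlap, weighting estimators have slower rates and possibly non-Gaussian limits (Khan and Tamer 2010, Ma and Wang 2020). Known remedies include thresholding (Dorn 2025) and extrapolation of the outcome regression (Mou et al. 2023). We show that smoothing before averaging is a much weaker remedy on regular designs, and we find its sharp constant. To our knowledge this question has not been studied.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives an example in which the same bandwidth does harm under overlap and helps without it. Section 5 concludes. The proofs are in the Appendix.

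## 2 Methodology

### 2.1 Notation

We observe $N$ independent copies of $(Y,D,X)$ from a fixed law. The treatment $D$ is binary and $X$ may be infinite-dimensional. The subvector $Z\in\mathbb R^d$ of $X$ has law $\mu$. For $\alpha\in\{0,1\}$ put
$$p_\alpha(X)=P(D=\alpha\mid X),\qquad m_\alpha(X)=E[Y\mid X,D=\alpha],\qquad U=Y-m_D(X).$$
The AIPW score is
$$\psi=m_1(X)-m_0(X)+\frac{(2D-1)U}{p_D(X)}.$$
Write
$$\tau(z)=E[\psi\mid Z=z],\quad \theta=E\psi,\quad \varepsilon=\psi-\tau(Z),\quad \sigma^2(z)=E[\varepsilon^2\mid Z=z],\quad V=\operatorname{Var}\psi .$$
The letters $c$ and $C$ denote positive constants that do not depend on $N$.

### 2.2 Parameter identification

**Assumption 1 (Identification).** The potential outcomes are integrable, $(Y^0,Y^1)\perp D\mid X$, $Y=DY^1+(1-D)Y^0$, and $0<p_1(X)<1$.

Then $\tau$ is the GATE and $\theta$ is the ATE. When it is finite, $V$ is the efficiency bound of Hahn (1998). We call an estimator *efficient* if $\sqrt N$ times its error converges in distribution to $\mathcal N(0,V)$.

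### 2.3 The estimator and its weights

**Assumption 2 (Kernel).** The kernel $K(u)$ is a continuous nonincreasing function of $|u|$, with $K(0)=1$ and $0\le K(u)\le Ce^{-|u|}$. The bandwidth $h=h_N$ is deterministic and tends to zero.

Put $k(x,y)=K((x-y)/h)$, $k_{ij}=k(Z_i,Z_j)$, $S_i=\sum_jk_{ij}$ and $P_{ij}=k_{ij}/S_i$.

> **Procedure (Zimmert and Lechner 2019).**
> 1. Split the sample into a fixed number of folds. Compute each score $\hat\psi_j$ from estimates $\hat p_\alpha,\hat m_\alpha$ fitted outside its fold.
> 2. Estimate the GATE at each sample point by $\hat\tau(Z_i)=\sum_jP_{ij}\hat\psi_j$.
> 3. Estimate the ATE by $\hat\theta_h=N^{-1}\sum_i\hat\tau(Z_i)$.

The benchmark is the AIPW estimator $\hat\theta_0=N^{-1}\sum_j\hat\psi_j$. We write $\tilde\theta_h$ and $\tilde\theta_0$ for the versions that use the true scores. Changing the order of summation gives
$$\hat\theta_h=\frac1N\sum_jw_j\hat\psi_j,\qquad w_j=\sum_iP_{ij}.$$
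The weights average to one and depend only on $Z_1,\dots,Z_N$. An extreme score is therefore dampened only if it lies where its weight is below one.

## 3 Main results

### 3.1 Estimation under overlap

#### 3.1.1 Arbitrary designs

Define the first-stage errors $r_\alpha=p_\alpha/\hat p_\alpha-1$ and $e_\alpha=\hat m_\alpha-m_\alpha$. Their norms are taken under the law of $X$.

**Assumption 3 (Overlap and moments).** We have $c\le p_1(X)\le1-c$, $E[U^2\mid X,D]\le C$, $E\tau(Z)^2<\infty$, $\sigma^2(Z)\ge c$ and $E[|\varepsilon|^3\mid Z]\le C$.

**Assumption 4 (First stage).** For each fold and each $\alpha$, $\hat p_\alpha\ge c$, $\|r_\alpha\|_2+\|e_\alpha\|_2=o_p(1)$ and $\|r_\alpha\|_2\|e_\alpha\|_2=o_p(N^{-1/2})$.

Assumption 4 is the usual condition for $\hat\theta_0$ (Chernozhukov et al. 2018). It does not involve $h$, whereas Zimmert and Lechner require the product of the errors to be $o(h^dN^{-1/2})$. Let
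$$b_N=E\tilde\theta_h-\theta,\qquad \Delta_N=E[(w_1-1)^2\sigma^2(Z_1)].$$

**Theorem 1.** *Under Assumptions 1–4, the sequence $\Delta_N$ is bounded. Along any subsequence on which $\Delta_N\to\Delta$,*
$$\sqrt N\begin{pmatrix}\hat\theta_0-\theta\\ \hat\theta_h-\hat\theta_0-b_N\end{pmatrix}\to_d\mathcal N\left(0,\begin{pmatrix}V&0\\0&\Delta\end{pmatrix}\right).$$
*Hence $\hat\theta_h$ is efficient if and only if $\Delta_N\to0$ and $\sqrt Nb_N\to0$.*

The theorem places no condition on $\mu$, on the smoothness of $\tau$, or on the speed at which $h$ vanishes. Because the limiting covariance is zero, smoothing cancels no part of the AIPW error.

To see when the added noise disappears, define
$$\mu_h(x)=\int k(x,y)\,d\mu(y),\qquad R(h)=\iint k(x,y)\left|\frac1{\mu_h(x)}-\frac1{\mu_h(y)}\right|d\mu(x)\,d\mu(y).$$
Here $N\mu_h(x)$ is the local sample size, and $R(h)$ measures its relative variation between neighbouring points.

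**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $N\mu_h(Z)\to\infty$ in probability.*

*(i) $\Delta_N\to0$ if and only if $R(h_N)\to0$.*

*(ii) This is the case if $\mu$ is a countable mixture of laws, each having a density on a $C^1$ submanifold of some dimension $0,\dots,d$.*

*(iii) Let $K(u)=e^{-|u|^2/2}$. Suppose that, for some non-integer $s>0$, $cr^s\le\mu(B(z,r))\le Cr^s$ for all $z$ in the support and all $r\le1$. Then the set of $t>0$ for which the bandwidth $th_N$ gives $\Delta_N\to0$ has no accumulation point in $(0,\infty)$.*

Part (ii) covers discrete and continuous covariates, vectors containing both, and variables with mass points. The densities need not be smooth or bounded. Part (iii) shows that some condition on $\mu$ is needed. For the Cantor distribution, for example, every such bandwidth rate is inefficient for all but a discrete set of constants, even if $\tau$ is constant.

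#### 3.1.2 Regular designs

**Assumption 5 (Regular design).** The support $\mathcal Z$ is the closure of a bounded open set with $C^2$ boundary, or a compact interval if $d=1$. The law $\mu$ has a density $f$ that is positive on $\mathcal Z$. On $\mathcal Z$, both $f$ and $\tau$ agree with $C^1$ functions on $\mathbb R^d$.

Let $\lambda=Nh^d$. Let $n$ be the inward unit normal and $\rho(z)$ the distance from $z$ to $\partial\mathcal Z$. Define
$$A_\infty=\beta_\infty\int_{\mathcal Z}\nabla f\cdot\nabla\tau+\gamma_\infty\int_{\partial\mathcal Z}f\,\partial_n\tau,\qquad A_0=\beta_0\int_{\mathcal Z}f^2\,\nabla f\cdot\nabla\tau+\gamma_0\int_{\partial\mathcal Z}f^3\,\partial_n\tau .$$
The four constants are positive and depend only on $K$. They are given in (A.6) and (A.7).

**Theorem 3.** *Suppose that Assumptions 1–5 hold.*

*(i) Always $b_N=O(h^2)$. If $\lambda\to\infty$, then $b_N=h^2(A_\infty+o(1))$. If $\lambda\to0$, then $b_N=\lambda^2h^2(A_0+o(1))$.*

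*(ii) Let $A_0$ and $A_\infty$ be nonzero, and let $\lambda$ have a limit in $[0,\infty]$. Then $\hat\theta_h$ is efficient if and only if*
$$\big[\,Nh^d\to\infty\ \text{ and }\ Nh^4\to0\,\big]\qquad\text{or}\qquad\big[\,Nh^d\to0\ \text{ and }\ N^5h^{4d+4}\to0\,\big].$$

*(iii) If $\sigma^2$ is Lipschitz and $\liminf\lambda>0$, then for all large $N$*
$$N\,E(\tilde\theta_h-\theta)^2\ \ge\ N\,E(\tilde\theta_0-\theta)^2+c\left(h+\frac1{Nh^d}\right)+Nb_N^2 .$$

For $h=N^{-\delta}$ and $d\le4$, the efficient exponents in part (ii) are exactly those with $\delta>1/4$ and $\delta\ne1/d$. A bandwidth with $Nh^d\to\infty$ can be efficient precisely when $d\le3$. The condition $Nh^4\to0$ does not follow from the rate conditions displayed by Zimmert and Lechner (see Appendix B).

Part (iii) also rules out a higher-order gain for the true scores. Since $h+1/(Nh^d)\ge N^{-1/(d+1)}$, smoothing costs at least as much as discarding $cN^{d/(d+1)}$ observations. The proof uses only $E[\psi\mid Z]=\tau(Z)$ and the stated conditions on $\tau$, $f$ and $\varepsilon$. It therefore also applies to a fixed misspecified propensity score combined with correct outcome regressions.

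### 3.2 Estimation without overlap

We now drop Assumptions 3 and 4 and let $E\varepsilon^2=\infty$. Put $\chi(x)=\min(x^2,|x|)$. Following Klass (1980), define $a_N$ by $NE\chi(\varepsilon/a_N)=1$. The probability measure
$$\pi_N(A)=NE\big[\chi(\varepsilon/a_N)\,1\{Z\in A\}\big]$$
records which values of $Z$ generate the AIPW error.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 5 hold, that $E\varepsilon^2=\infty$, and that $Nh^d\to\infty$. Then $E|\tilde\theta_0-\theta|\asymp a_N/N$ and $b_N=O(h^2)$. Moreover:*

*(i) The mean absolute deviations satisfy*
$$\liminf_{N\to\infty}\frac{E|\tilde\theta_h-\theta-b_N|}{E|\tilde\theta_0-\theta|}\ \ge\ \log2 .$$

*(ii) If $\pi_N(\rho>\delta h)\to0$ for every $\delta>0$, then*
$$\tilde\theta_h-\theta-b_N=(\log2)\,(\tilde\theta_0-\theta)+o(a_N/N)\quad\text{in }L^1 .$$
*If instead $\pi_N(\rho<Mh)\to0$ for every $M$, the same expansion holds with the factor $1$.*

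*(iii) Suppose also that $E[|U|\mid X,D]\ge c$, $\|r_\alpha\|_\infty+\|e_\alpha\|_\infty=o_p(1)$ and $\|r_\alpha\|_2\|e_\alpha\|_2=o_p(a_N/N)$ for each fold and each $\alpha$. Then part (ii) holds for $\hat\theta_h$ and $\hat\theta_0$, with remainder $o_p(a_N/N)$.*

Smoothing thus helps when the extreme scores lie at the edge of the support of $Z$. It removes about 31 percent of the error, and on a regular design it cannot remove more. When the extreme scores stay away from the edge, it removes nothing. No regular variation of the tails is assumed.

The constant has a simple source. Let $\kappa=\int K$, and let $\varphi$ and $\Phi$ be the density and distribution function of the first coordinate under $K/\kappa$. The weight of an observation at distance $th$ from the boundary converges to
$$\Omega(t)=\int_{-t}^\infty\frac{\varphi(u)}{\Phi(t+u)}\,du .$$
For every kernel, $\Omega(0)=\log\Phi(\infty)-\log\Phi(0)=\log2$. The proof shows that this is also the minimum of $\Omega$.

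## 4 Illustrative example

Let $Z$ be uniform on $[0,1]$, $m_0=0$ and $m_1=Z^2$. Let $U=\pm1$ with equal probabilities, independently of $(X,D)$. We use the true scores, the Gaussian kernel and $h=N^{-2/9}$.

### 4.1 Good overlap

Take $p_1=1/2$. For the Gaussian kernel $\int_{-s}^\infty u\varphi(u)\,du=\varphi(s)$, so (A.7) gives
$$\gamma_\infty=\int_0^\infty\varphi(s)\left(\frac1{\Phi(s)}-1\right)ds=\log2-\frac12 .$$
Hence $b_N\sim-(2\log2-1)h^2$ and $\sqrt Nb_N\to-\infty$. The usual confidence interval centred at $\tilde\theta_h$ has coverage tending to zero.

### 4.2 Weak overlap

Take $p_1=Z^2/2$. For $a\ge2$ we have $E[\chi(\varepsilon/a)\mid Z=z]\asymp\min(z^{-2}a^{-2},a^{-1})$. Integration gives $a_N\asymp N^{2/3}$ and $\pi_N((t,1])\le CN^{-1/3}/t$.

Theorem 4(ii) therefore applies when $h\gg N^{-1/3}$, and the bias is negligible when $h\ll N^{-1/6}$. Our bandwidth satisfies both conditions, so
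$$\frac{E|\tilde\theta_h-\theta|}{E|\tilde\theta_0-\theta|}\to\log2\approx0.693 .$$

## 5 Conclusion

Under overlap, averaging a kernel estimate of the GATE can at best match the AIPW estimator asymptotically. If the reported effects should add up, one can report $\hat\theta_0$ and shift the curve by $\hat\theta_0-\hat\theta_h$. On regular designs the shift is $O_p(h^2+N^{-1/2})$, which is negligible for pointwise GATE inference when $Nh^{d+4}\to0$. Without overlap, the advantage that Zimmert and Lechner hoped for can be real, and on regular designs its largest value is the factor $\log2$.

Our results do not cover signed kernels or data-dependent bandwidths. The constant $\log2$ is proved for smooth boundaries and positive densities, and other constants may arise at corners or where the density vanishes.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

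Aldaz, J. M. (2018). Kissing numbers and the centered maximal operator. arXiv:1811.10478.

Cantwell, G. T., Kirkley, A. and Newman, M. E. J. (2021). The friendship paradox in real and model networks. *Journal of Complex Networks* 9.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 176–200.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* 86, 955–995.

Cattaneo, M. D. and Jansson, M. (2022). Average density estimators: efficiency and bootstrap consistency. *Econometric Theory* 38, 1140–1174.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

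Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference* 23, 71–82.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *Journal of Business & Economic Statistics* 40, 313–327.

Häggström, J. and de Luna, X. (2014). Targeted smoothing parameter selection for estimating average causal effects. *Computational Statistics* 29. arXiv:1306.4509.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Kankanala, S. and Zinde-Walsh, V. (2022). Kernel-weighted specification testing under general distributions. arXiv:2204.01683.

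Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17, 3008–3049.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. *Mathematica Scandinavica* 90, 152–160.

Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability* 8, 350–367.

Lechner, M. (2018). Modified causal forests for estimating heterogeneous causal effects. arXiv:1812.09487.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

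Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Zimmert, M. and Lechner, M. (2019). Nonparametric estimation of causal heterogeneity under high-dimensional confounding. arXiv:1908.08779.

## Appendix A. Proof of Theorems

### A.1 Auxiliary results

The first lemma is the covering argument from the theory of universal consistency (Stone 1977, Devroye and Krzyżak 1989; see Aldaz 2018 for averages over balls).

**Lemma 1.** *Let $0\le G(u)\le C_0e^{-\eta|u|}$ with $\eta>0$. For every finite measure $\nu$, every $h$ and every $y$,*
$$\int\frac{G((x-y)/h)}{\nu_h(x)}\,d\nu(x)\le C(C_0,\eta,K),\qquad\text{where }\nu_h(x)=\int k(x,x')\,d\nu(x').$$

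*Proof.* Choose $r_*>0$ such that $K(u)\ge1/2$ for $|u|\le r_*$. Partition $\mathbb R^d$ into cubes $Q$ of diameter $r_*$. On $y+hQ$ we have $\nu_h\ge\nu(y+hQ)/2$. The integral is therefore at most $2\sum_Q\sup_QG$. ∎

With $\nu=\sum_i\delta_{Z_i}$, the lemma gives, for every $j$,
$$w_j\le C,\qquad\sum_iP_{ij}|Z_i-Z_j|^2\le Ch^2.\tag{A.1}$$
With $\nu=\mu$, it bounds the population weight $W_h(y)=\int k(x,y)\mu_h(x)^{-1}d\mu(x)$. Note also that $\int W_h\,d\mu=1$.

For any numbers $g_j$,
$$\sum_j(w_j-1)g_j=\sum_{i,j}P_{ij}(g_j-g_i)=\frac12\sum_{i,j}k_{ij}(g_j-g_i)\left(\frac1{S_i}-\frac1{S_j}\right).\tag{A.2}$$
This is the symmetrization behind the friendship paradox (Cantwell, Kirkley and Newman 2021). For a function $g$, put $g_j=g(Z_j)$,
$$B_N(g)=\frac1N\sum_j(w_j-1)g_j,\qquad b_N(g)=EB_N(g).$$
Thus $b_N=b_N(\tau)$.

**Lemma 2.** *For every $g\in L^2(\mu)$, $EB_N(g)^2\to0$ and $N\operatorname{Var}B_N(g)\to0$.*

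*Proof.* Let $\mathcal E(g)=N^{-1}E\sum_{i,j}P_{ij}(g_j-g_i)^2$. By (A.1), $\mathcal E(g)\le C\|g\|_2^2$ in general, and $\mathcal E(g)=O(h^2)$ for Lipschitz $g$. Bounded Lipschitz functions are dense in $L^2(\mu)$ and $\mathcal E^{1/2}$ is a seminorm, so $\mathcal E(g)\to0$. Jensen's inequality gives $EB_N(g)^2\le\mathcal E(g)$.

Put $\bar g_i=\sum_jP_{ij}g_j$ and $F=NB_N(g)=\sum_i(\bar g_i-g_i)$. Let $F^{(j)}$ be this statistic computed without observation $j$. Then
$$F-F^{(j)}=\bar g_j-g_j+\sum_{i\ne j}\frac{P_{ij}}{1-P_{ij}}(g_j-\bar g_i).$$
Since $P_{ij}\le1/2$ for $i\ne j$, the Cauchy–Schwarz inequality gives
$$(F-F^{(j)})^2\le2(\bar g_j-g_j)^2+8w_j\sum_iP_{ij}(g_j-\bar g_i)^2 .$$
Sum over $j$ and use $\sum_jP_{ij}(g_j-\bar g_i)^2+(\bar g_i-g_i)^2=\sum_jP_{ij}(g_j-g_i)^2$. The Efron–Stein inequality then yields $\operatorname{Var}F\le CN\mathcal E(g)$. ∎

**Lemma 3.** *(a) If $N\mu_h(Z)\to\infty$ in probability, then $E|w_1-W_h(Z_1)|\to0$.*

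*(b) Under Assumption 5, if $\lambda\to\infty$, then $\sup_{z\in\mathcal Z}E\big[|w_1-\Omega(\rho(z)/h)|\,\big|\,Z_1=z\big]\to0$.*

*Proof.* Define
$$\bar S(x)=1+(N-1)\mu_h(x),\qquad q(z)=\frac1{\bar S(z)}+\int\frac{k(x,z)}{\mu_h(x)\bar S(x)}\,d\mu(x).$$
If $T$ is a sum of independent variables with values in $[0,1]$, then
$$E(1+T)^{-2}=\int_0^\infty te^{-t}Ee^{-tT}dt\le\int_0^\infty te^{-t-(1-e^{-t})ET}dt\le C(1+ET)^{-2}.$$
For $i\ne1$, condition on $Z_1=z$ and $Z_i=x$. Then $E(S_i-\bar S(x))^2\le\bar S(x)$ and $ES_i^{-2}\le C\bar S(x)^{-2}$. Hence $E|S_i^{-1}-\bar S(x)^{-1}|\le C\bar S(x)^{-3/2}$.

Now condition only on $Z_1=z$, and let $w'=\sum_{i\ge2}k_{i1}/\bar S(Z_i)$. The last bound and the Cauchy–Schwarz inequality give
$$E|w_1-w'|\le\frac C{\bar S(z)}+C\int\frac{k(x,z)}{\mu_h(x)\bar S(x)^{1/2}}\,d\mu(x)\le Cq(z)^{1/2}.$$
Both $\operatorname{Var}w'$ and $|Ew'-W_h(z)|$ are at most $q(z)\le C$. Thus
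$$E\big[|w_1-W_h(z)|\,\big|\,Z_1=z\big]\le Cq(z)^{1/2}.$$
Since $Eq(Z)=2E\bar S(Z)^{-1}$, part (a) follows.

Under Assumption 5, $\mu_h\asymp h^d$ on $\mathcal Z$, so $q\le C/\lambda$. It remains to compare $W_h$ with $\Omega$. Take any $z_N\in\mathcal Z$, and pass to a subsequence with $z_N\to z_*$ and $\rho(z_N)/h\to t\in[0,\infty]$. For almost every $u$,
$$f(z_N+hu)\to f(z_*)1\{t+u\cdot n>0\},$$
where the indicator equals one if $t=\infty$. Dominated convergence gives
$$W_h(z_N)=\int\frac{K(u)f(z_N+hu)}{\int K(v)f(z_N+hu+hv)\,dv}\,du\to\Omega(t).$$
The function $\Omega$ is continuous on $[0,\infty]$, with $\Omega(\infty)=1$. Part (b) follows. ∎

### A.2 Proof of Theorem 1

*Bounding the first stage.* With $D_\alpha=1\{D=\alpha\}$, direct calculation gives $\hat\psi-\psi=\xi+r_0e_0-r_1e_1$, where
$$\xi=\sum_{\alpha=0}^1(2\alpha-1)\left[r_\alpha\frac{D_\alpha}{p_\alpha}U-(1+r_\alpha)e_\alpha\left(\frac{D_\alpha}{p_\alpha}-1\right)\right].\tag{A.3}$$
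Fix a fold $\mathcal I$, and condition on the data outside it and on all $X_j$. The weights are then fixed, and the $\xi_j$ with $j\in\mathcal I$ are independent and centred. By (A.1), the conditional variance of $N^{-1/2}\sum_{\mathcal I}w_j\xi_j$ is at most
$$\frac CN\sum_{j\in\mathcal I}\sum_\alpha(r_\alpha^2+e_\alpha^2)(X_j)=o_p(1).$$
Also $N^{-1}\sum_{\mathcal I}w_j|r_\alpha e_\alpha|(X_j)=o_p(N^{-1/2})$. Both orders follow from Markov's inequality given the training data. Therefore $\hat\theta_h-\tilde\theta_h=o_p(N^{-1/2})$. The same argument applies to $\hat\theta_0-\tilde\theta_0$.

*Concentration of the variance.* Deleting observation $j$ removes row $j$ of $P$ and changes the remaining entries of row $i$ by a total of $P_{ij}$. The remaining weights thus change by at most $1+w_j\le C$ in $\ell^1$. The weights and $\sigma^2$ are bounded, so $\sum_l(w_l-1)^2\sigma^2(Z_l)$ changes by at most $C$. The Efron–Stein inequality gives
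$$\frac1N\sum_l(w_l-1)^2\sigma^2(Z_l)=\Delta_N+o_p(1).$$

*Asymptotic normality.* By Lemma 2,
$$\sqrt N(\tilde\theta_h-\tilde\theta_0-b_N)=N^{-1/2}\sum_j(w_j-1)\varepsilon_j+o_p(1).$$
Fix $s,t\in\mathbb R$. Given $Z_1,\dots,Z_N$, the sum $N^{-1/2}\sum_j\{s+t(w_j-1)\}\varepsilon_j$ has variance
$$v_N=s^2E\sigma^2(Z)+2stB_N(\sigma^2)+t^2\Delta_N+o_p(1).$$
The middle term is $o_p(1)$ by Lemma 2. The coefficients and the conditional third moments are bounded, so the conditional characteristic function at one equals $e^{-v_N/2}+O(N^{-1/2})$.

Multiply by $\exp\{isN^{-1/2}\sum_j(\tau(Z_j)-\theta)\}$ and take expectations. The limit is $\exp\{-(s^2V+t^2\Delta)/2\}$, which proves the joint convergence. The criterion for efficiency follows by passing to subsequences. *q.e.d.*

### A.3 Proof of Theorem 2

The weights are bounded and $c\le\sigma^2\le C$. By Lemma 3(a), $\Delta_N\to0$ if and only if $W_h\to1$ in $L^1(\mu)$, or equivalently in $L^2(\mu)$.

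*Part (i).* We have $W_h(y)-1=\int k(x,y)\{\mu_h(x)^{-1}-\mu_h(y)^{-1}\}\,d\mu(x)$. Hence $\|W_h-1\|_1\le R(h)$.

For the converse, let $Q$ be the probability measure $k(x,y)\mu_h(x)^{-1}d\mu(x)d\mu(y)$. Its marginals are $\mu$ and $W_h\mu$. The $L^1$ distance between $Q$ and its transpose is $R(h)$, so Pinsker's inequality gives
$$R(h)^2\le2E_Q\log\frac{\mu_h(y)}{\mu_h(x)}.$$
Fix $\eta\in(0,1)$, and set $T(x)=\int e^{-\eta|x-y|/h}d\mu(y)$ and $g=\log(T/\mu_h)$. Assumption 2 gives $g\ge-C$. Lemma 1 and Fubini's theorem give $\int e^gd\mu\le C_\eta$. Thus $\|g\|_2\le C_\eta$.

Moreover, $|\log T(y)-\log T(x)|\le\eta|x-y|/h$, and $E_Q|x-y|\le Ch$ by Lemma 1. Writing $\log\mu_h=\log T-g$, we obtain
$$R(h)^2\le2\int(1-W_h)g\,d\mu+C\eta\le C_\eta\|W_h-1\|_2+C\eta .$$
Let $N\to\infty$ and then $\eta\to0$.

*Part (ii).* Apply the Lebesgue–Besicovitch differentiation theorem to $\mu$ with respect to each component of the mixture. For $\mu$-almost every $z$, it gives an integer $m$ such that $\nu^h=h^{-m}\mu(z+h\,\cdot)$ converges vaguely to a positive multiple $\nu$ of Lebesgue measure on an $m$-dimensional subspace. In particular, $\nu^h(B(0,r))\le C_zr^m$ for all $h$ and $r$.

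It follows that $K*\nu^h\to K*\nu$ locally uniformly. On the subspace, $K*\nu$ equals a constant $a>0$. For every $\eta>0$,
$$W_h(z)\ge\int\frac K{K*\nu^h+\eta}\,d\nu^h\to\frac a{a+\eta}.$$
Thus $\liminf W_h\ge1$ almost everywhere. Since $\int W_hd\mu=1$, we get $\|W_h-1\|_1=2\int(1-W_h)_+d\mu\to0$.

*Part (iii).* We use Theorem 1.4 of Kirchheim and Preiss (2002), in the spirit of their proof of Marstrand's density theorem. Let $\nu$ be a nonzero locally finite measure on $\mathbb R^d$ such that, for each $r$, $\nu(B(y,r))$ is the same at all points $y$ of its support. Their theorem gives an integer $m$ and an open set of full $\nu$-measure in which the support is an $m$-dimensional analytic submanifold. On this submanifold, $\nu$ is a constant multiple of $m$-dimensional Hausdorff measure. In particular, $\nu(B(y,r))\asymp r^m$ as $r\to0$.

Suppose that $R(t_lh_N)\to0$ for distinct numbers $t_l$ that converge in $(0,\infty)$. On the support, $\mu_{th}\asymp h^s$ for each $t$. Hence the functions
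$$F_{l,N}(x)=h^{-2s}\int K\left(\frac{y-x}{t_lh}\right)|\mu_{t_lh}(y)-\mu_{t_lh}(x)|\,d\mu(y)$$
tend to zero in $L^1(\mu)$. Choose support points $x_N$ with $\sum_l2^{-l}\min\{1,F_{l,N}(x_N)\}\to0$.

The measures $\nu^N=h^{-s}\mu(x_N+h\,\cdot)$ give mass at most $Cr^s$ to every ball of radius $r$. A subsequence converges vaguely to a measure $\nu$ with $\nu(B(0,r))\asymp r^s$. Put $\nu_t(y)=\int e^{-|x-y|^2/(2t^2)}d\nu(x)$. The growth bound implies that $\nu^N_t\to\nu_t$ boundedly and locally uniformly. Passing to the limit in $F_{l,N}(x_N)$ gives
$$\int K(y/t_l)\,|\nu_{t_l}(y)-\nu_{t_l}(0)|\,d\nu(y)=0 .$$
So $\nu_{t_l}(y)=\nu_{t_l}(0)$ for all $l$ and all $y$ in the support.

As a function of $1/(2t^2)$, $\nu_t(y)$ is the Laplace transform of the image of $\nu$ under $x\mapsto|x-y|^2$. By analyticity and uniqueness of Laplace transforms, $\nu(B(y,r))=\nu(B(0,r))$ for every $r$. The cited theorem forces $s$ to be an integer, a contradiction. Part (i) completes the proof. *q.e.d.*

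### A.4 Proof of Theorem 3

*An exact formula for the bias.* This step and the next use only Assumptions 1, 2 and 5. Define
$$L_t(x)=\int(1-e^{-tK(v)})f(x+hv)\,dv,$$
$$M_t(x,y)=\int_0^1\big\{1-h^d[(1-a)L_t(x)+aL_t(y)]\big\}^{N-3}da .$$
Insert $S_1^{-1}=\int_0^\infty e^{-tS_1}dt$ into $b_N(g)=(N-1)E[k_{12}(g_2-g_1)/S_1]$. With $k=k(x,y)$, independence gives
$$b_N(g)=(N-1)\int_0^\infty\!\!\iint ke^{-t(1+k)}\{g(y)-g(x)\}\{1-h^dL_t(x)\}^{N-2}\,d\mu(x)\,d\mu(y)\,dt .$$
Symmetrize in $x$ and $y$, and put $y=x+hu$. Then
$$\begin{aligned}b_N(g)=\frac{(N-1)(N-2)h^{2d}}2\int_0^\infty\!\!\iint&K(u)e^{-t(1+K(u))}\{g(y)-g(x)\}\\&\times\{L_t(y)-L_t(x)\}M_t(x,y)f(x)f(y)\,dx\,du\,dt .\end{aligned}\tag{A.4}$$

*Bounding the bias.* Write $f=f_01_{\mathcal Z}$, where $f_0$ is $C^1$ with compact support. Split $L_t(y)-L_t(x)=I_t+J_t$ with
$$\begin{aligned}I_t&=\int(1-e^{-tK(v)})\{f_0(y+hv)-f_0(x+hv)\}1_{\mathcal Z}(y+hv)\,dv,\\J_t&=\int(1-e^{-tK(v)})f_0(x+hv)\{1_{\mathcal Z}(y+hv)-1_{\mathcal Z}(x+hv)\}\,dv .\end{aligned}$$
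The two indicators in $J_t$ can differ only if $|u|+|v|\ge\rho(x)/h$. Also, $1-e^{-tK}\ge(1-e^{-t})K$ gives $L_t\ge c\min(t,1)$ on $\mathcal Z$. For $x,y\in\mathcal Z$ we therefore have
$$|I_t|\le Cth|u|,\qquad|J_t|\le Cte^{|u|/2-\rho(x)/(2h)},\qquad0\le M_t\le e^{-c\lambda\min(t,1)}.\tag{A.5}$$
Furthermore,
$$\int_{\mathcal Z}e^{-\rho(x)/(2h)}dx\le Ch,\qquad\lambda^2\int_0^\infty te^{-t-c\lambda\min(t,1)}dt\le C\min(\lambda,1)^2 .$$
Thus $b_N(g)=O(h^2\min(\lambda,1)^2)$ for every Lipschitz $g$.

*Limits of the bias.* Take $g=\tau$. The bounds (A.5) justify dominated convergence in each case below. In the term containing $J_t$, points outside a fixed neighbourhood of the boundary make an exponentially small relative contribution. Inside it, write $x=x_0+hs\,n(x_0)$ with $x_0\in\partial\mathcal Z$, so that $dx=h(1+O(hs))\,ds\,dx_0$. Choose coordinates with $u_1=u\cdot n$. In the limit, the tangential part of $u\cdot\nabla\tau$ integrates to zero by symmetry.

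Let $\lambda\to0$ and put $\ell_t(s)=\int_{v_1>-s}(1-e^{-tK(v)})\,dv$. Then $M_t\to1$. At interior points, $I_t/h\to\ell_t(\infty)\,u\cdot\nabla f(x)$. In boundary coordinates, $J_t\to f(x_0)\{\ell_t(s+u_1)-\ell_t(s)\}$. Hence $b_N/(\lambda^2h^2)\to A_0$, with
$$\begin{aligned}\beta_0&=\frac12\int_0^\infty\!\!\int u_1^2K(u)e^{-t(1+K(u))}\ell_t(\infty)\,du\,dt,\\\gamma_0&=\frac12\int_0^\infty\!\!\int_0^\infty\!\!\int_{u_1>-s}K(u)e^{-t(1+K(u))}u_1\{\ell_t(s+u_1)-\ell_t(s)\}\,du\,ds\,dt .\end{aligned}\tag{A.6}$$

Let $\lambda\to\infty$. The range $t>1$ is negligible, and on the rest we substitute $t=t'/\lambda$. At interior points, $\lambda I_t/h\to t'\kappa\,u\cdot\nabla f(x)$ and $M_t\to e^{-t'\kappa f(x)}$. In boundary coordinates,
$$\lambda J_tM_t\to e^{-t'\kappa f(x_0)\Phi(s)}-e^{-t'\kappa f(x_0)\Phi(s+u_1)}.$$
Integration over $t'$ gives $b_N/h^2\to A_\infty$, with
$$\beta_\infty=\frac12\int u^2\varphi(u)\,du,\qquad\gamma_\infty=\frac12\int_0^\infty\!\!\int_0^\infty\varphi(s'-s)(s'-s)\left\{\frac1{\Phi(s)}-\frac1{\Phi(s')}\right\}ds\,ds'.\tag{A.7}$$
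The functions $\ell_t$ and $\Phi$ are nondecreasing, and strictly increasing near zero. All four constants are therefore positive. This proves part (i).

*Bounding $\Delta_N$ from below.* We claim that, if $\liminf\lambda>0$, then for large $N$
$$\Delta_N\ge c(h+1/\lambda).\tag{A.8}$$
Consider first the indices with $\lambda h>1$. Along these, $\lambda\to\infty$ and Lemma 3(b) applies. Since $\Omega(0)<1$, the weights deviate from one in a boundary layer of mass at least $ch$. Hence $\Delta_N\ge ch$, which gives (A.8).

Now let $\lambda h\le1$. By (A.2) with $g_j=S_j$ and the Cauchy–Schwarz inequality,
$$H:=E[(w_1-1)S_1]=\frac{N-1}2E\frac{k_{12}(S_1-S_2)^2}{S_1S_2}\ge\frac{N-1}2\,\frac{(E[k_{12}|S_1-S_2|])^2}{E[k_{12}S_1S_2]}.$$
The last denominator is at most $Ch^d\lambda^2$.

For the numerator, restrict to the event that $Z_1$ lies in a fixed interior ball and $r_*/2\le|Z_1-Z_2|/h\le r_*$. This event has probability at least $ch^d$, and $k_{12}\ge1/2$ on it. Given $Z_1$ and $Z_2$, the difference $T=S_1-S_2=\sum_{j\ge3}(k_{1j}-k_{2j})$ is a sum of independent bounded variables. Its variance $v$ is at least $c\lambda$, because $\|K-K(\cdot-u)\|_2$ is bounded below on $r_*/2\le|u|\le r_*$. Its fourth central moment is at most $3v^2+4v\le Cv^2$. Hölder's inequality gives
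$$E|T|\ge\tfrac12E|T-ET|\ge c\sqrt\lambda .$$
It follows that $H\ge c$.

On the other hand, $|h^{-d}\mu_h-\kappa f|\le C(h+e^{-\rho/(2h)})$ on $\mathcal Z$. Therefore
$$E(S_1-\kappa\lambda f(Z_1))^2\le C(\lambda+\lambda^2h)\le C\lambda,$$
and so
$$c\le H=E[(w_1-1)(S_1-\kappa\lambda f(Z_1))]+\kappa\lambda b_N(f)\le C\sqrt{\lambda\Delta_N}+Ch .$$
Thus $\Delta_N\ge c/\lambda$, and (A.8) is proved.

*Part (ii).* If $\lambda\to\infty$, then $\Delta_N\to0$ by Theorem 2(ii). If $\lambda\to0$, then
$$|w_1-1|=\Big|\sum_{i\ne1}k_{i1}(S_i^{-1}-S_1^{-1})\Big|\le S_1-1 .$$
The right side has mean $O(\lambda)$, so again $\Delta_N\to0$. If $\lambda$ has a finite positive limit, (A.8) excludes efficiency. Theorem 1 and part (i) give the result.

*Part (iii).* Let $\bar\tau=N^{-1}\sum_j\tau(Z_j)$. Conditioning on the $Z_j$ gives
$$NE(\tilde\theta_h-\theta)^2-V=\Delta_N+NEB_N(\tau)^2+2b_N(\sigma^2)+2N\operatorname{Cov}(B_N(\tau),\bar\tau).$$
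We already know that $b_N(\sigma^2)=O(h^2)$.

For the covariance, replace $f$ by $f_\eta=f\{1+\eta(\tau-\theta)\}$. The derivative of $b_N(\tau)$ at $\eta=0$ is $N\operatorname{Cov}(B_N(\tau),\bar\tau)$. We bound it by differentiating (A.4). The derivatives of $I_t$ and $J_t$ satisfy the bounds in (A.5), and $|\partial_\eta M_t|\le C\lambda te^{-c\lambda\min(t,1)}$. Since $\lambda^3\int_0^\infty t^2e^{-t-c\lambda\min(t,1)}dt\le C$, the derivative is $O(h^2)$.

Both $O(h^2)$ terms are absorbed by (A.8), and $EB_N(\tau)^2\ge b_N^2$. *q.e.d.*

### A.5 Proof of Theorem 4

The bound $b_N=O(h^2)$ was proved in A.4.

*The scale of the error.* We have $a_N\to\infty$, and hence $a_N^2/N=E\min(\varepsilon^2,a_N|\varepsilon|)\to\infty$. Put $x_j=\varepsilon_j/a_N$. Let $c_j$ be bounded coefficients that depend on $Z_1,\dots,Z_N$ and are permuted along with them.

Split each $x_j$ at $|x_j|=1$ and centre both parts given $Z_j$. Bounding the first sum in $L^2$ and the second in $L^1$ gives
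$$\begin{aligned}E\Big|\sum_jc_jx_j\Big|&\le\big(NE[c_1^2x_1^2;|x_1|\le1]\big)^{1/2}+2NE[|c_1x_1|;|x_1|>1]\\&\le C\left(\int E[|c_1|\mid Z_1=z]\,d\pi_N(z)\right)^{1/2}.\end{aligned}\tag{A.9}$$
The last step uses that $c_1$ and $x_1$ are independent given $Z_1$. In particular, $E|\sum_jx_j|\le C$.

For a matching lower bound, the Marcinkiewicz–Zygmund inequality gives $E|\sum_jx_j|\asymp E(\sum_jx_j^2)^{1/2}$. There are two cases.

- If $NE[x_1^2;|x_1|\le1]\ge1/2$, then $T=\sum_jx_j^21\{|x_j|\le1\}$ has $ET\ge1/2$ and $ET^2\le2$. Hölder's inequality gives $E\sqrt T\ge c$.
- Otherwise $NE[|x_1|;|x_1|>1]\ge1/2$. Since $P(|x_1|>1)\le1/N$, we get $E\max_j|x_j|\ge\frac12(1-1/N)^{N-1}\ge c$.

Thus $E|\sum_j\varepsilon_j|\asymp a_N$.

*Linear representation.* Let $\omega_j=\Omega(\rho(Z_j)/h)$. Apply (A.9) with $c_j=w_j-\omega_j$ and use Lemma 3(b). By Lemma 2, the centred terms involving $\tau$ are $O(\sqrt N)=o(a_N)$ in $L^2$. Hence, in $L^1$,
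$$N(\tilde\theta_h-\theta-b_N)=\sum_j\omega_j\varepsilon_j+o(a_N),\qquad N(\tilde\theta_0-\theta)=\sum_j\varepsilon_j+o(a_N).\tag{A.10}$$
This gives $E|\tilde\theta_0-\theta|\asymp a_N/N$. Part (ii) follows from (A.9) with $c_j=\omega_j-\log2$ or $c_j=\omega_j-1$.

*Part (i).* We first show that $\Omega(t)\ge\log2$ for all $t\ge0$. Put $\delta=\Phi(t)-1/2$. On $[-t,0]$, which has $\varphi$-mass $\delta$, we have $\Phi(t+u)\le1/2+\delta$. On $[0,\infty)$ the density $\varphi$ is nonincreasing, so $\Phi(t+u)\le\Phi(u)+\delta$. Therefore
$$\Omega(t)\ge\frac{2\delta}{1+2\delta}+\log\frac{1+\delta}{1/2+\delta}=\log2+\frac{2\delta}{1+2\delta}-\log\left(1+\frac\delta{1+\delta}\right)\ge\log2 .$$

Next, let $y_j$ be independent centred variables. The map $(c_j)\mapsto E|\sum_jc_jy_j|$ is convex, so its maximum over $[0,1]^N$ is attained at a vertex. By Jensen's inequality, its value at any vertex is at most $E|\sum_jy_j|$. Apply this given the $Z_j$, with $y_j=\omega_j\varepsilon_j$ and $c_j=(\log2)/\omega_j$. We obtain
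$$(\log2)\,E\Big|\sum_j\varepsilon_j\Big|\le E\Big|\sum_j\omega_j\varepsilon_j\Big| .$$
Together with (A.10), this proves part (i).

*Part (iii).* Let $\zeta=1/p_D(X)$ and fix a fold $\mathcal I$. By (A.3), $|\xi_j|\le\eta_N\zeta_j(|U_j|+1)$, where $\eta_N=o_p(1)$ depends only on the training data. Jensen's inequality given all $(X_j,D_j)$ yields
$$E\Big(\sum_j\zeta_j^2\Big)^{1/2}\le CE\Big(\sum_j\zeta_j^2U_j^2\Big)^{1/2}.$$
Also $|\zeta U|=|\varepsilon-E[\varepsilon\mid X]|$. Two applications of the Marcinkiewicz–Zygmund inequality, the first conditional on the training data and all $X_j$, give
$$E\Big[\Big|\sum_{\mathcal I}w_j\xi_j\Big|\ \Big|\ \text{training data}\Big]\le C\eta_NE\Big(\sum_j\zeta_j^2U_j^2\Big)^{1/2}\le C\eta_NE\Big|\sum_j(\varepsilon_j-E[\varepsilon_j\mid X_j])\Big| .$$
The last expectation is at most $2E|\sum_j\varepsilon_j|\le Ca_N$. The product terms $\sum_{\mathcal I}w_j|r_\alpha e_\alpha|(X_j)$ are $o_p(a_N)$, by the argument in A.2. Hence $\hat\theta_h-\tilde\theta_h=o_p(a_N/N)$, and the same holds for $\hat\theta_0-\tilde\theta_0$. *q.e.d.*

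## Appendix B. Details on the bandwidth ranges

Let $h=N^{-\delta}$. The first alternative in Theorem 3(ii) reads $1/4<\delta<1/d$. The second reads $\delta>\max\{1/d,\,5/(4d+4)\}$. Since $5/(4d+4)\le1/d$ exactly when $d\le4$, the efficient exponents are as follows.

| Dimension of $Z$ | Efficient exponents |
|---|---|
| $d=1,2,3$ | $\delta>1/4$ and $\delta\ne1/d$ |
| $d=4$ | $\delta>1/4$ |
| $d\ge5$ | $\delta>5/(4d+4)$ |

For $d=1$, a second-order kernel and known nuisance functions, the rate conditions that Zimmert and Lechner (2019) state for the ATE reduce to $Nh^5\to0$ and $Nh^2\to\infty$. They allow $1/5<\delta<1/2$. Theorem 3 shows that efficiency fails for $1/5<\delta\le1/4$ whenever $A_\infty\ne0$, and Section 4.1 is an explicit case. Their Theorem 2 also assumes the high-level regularity conditions of Newey (1994). The restriction $Nh^4\to0$ must therefore be read into those conditions or imposed separately.
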